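# Counting and Correcting a Private Set Union with a Constant Number of Bits per Submodel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private set union (PSU) phase of federated submodel learning, in which $C$ clients with common randomness each send one answer to a database. The scheme of Wang and Ulukus uploads about $\log C$ bits per client for each of the $K$ submodels. For a single submodel and perfect security, this is now known to be necessary. We show that the factor $\log C$ disappears for two forms of the problem when $C$ is fixed, $K\to\infty$, and a leakage that vanishes in total variation is allowed. The size of the union can be computed without error at $2$ bits per submodel. The union itself can be recovered with vanishing error at $4$ bits per submodel, if the database knows a set that differs from it in at most $K/\log^3K$ indices. For both tasks, every scheme needs $1$ bit, and every scheme based on one masked sum needs $\log C$ bits. Our schemes follow from a general result: for every Boolean function of one bit per client, the sum of its values on $K$ instances can be computed privately with $(2+o(1))K$ bits per client. We count only uploads, and assume no drop-outs or collusion. The optimal rate for an unrestricted union remains open.

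## 1 Introduction

In federated submodel learning (FSL), a model is divided into $K$ submodels, and each of $C$ clients trains those that match its data [2]. Before a training round, the server needs the union of the clients' index sets. It should not learn which clients, or how many, asked for an index. This is a private set union (PSU) problem.

Wang and Ulukus [1] solve it by a masked sum. Each client scales its incidence vector by a secret multiplier and adds a mask. The masks cancel, and an index is in the union when its coordinate of the sum is nonzero. The characteristic of the field must exceed $C$, so each client uploads at least $\log C$ bits per submodel, although its input has only one. All logarithms are binary.

For one submodel, this is the protocol of Feige, Kilian and Naor for the OR function in the private simultaneous messages model [3, 4]. Holmgren and Wu [5] showed that constant-length answers cannot compute OR with perfect security as $C$ grows. Ball, Crawford-Kahrl, Podolskii and Prior [6] proved the sharp bound of $(1-o(1))\log C$ bits per client. The standard randomized alternative [8] has error inversely proportional to the field size, so it needs about $\log K$ bits per submodel to be correct on all submodels. For two clients and perfect security, coding over many submodels does not lower the cost of the whole union [9]. These results suggest that $\log C$ bits per submodel may be the price of privacy.

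In this paper, we show that this price can be avoided when the database has little to learn. We fix $C$, let $K\to\infty$, and require vanishing leakage in total variation. The database can then *count* the union at $2$ bits per submodel. It can also *correct* a prediction of the union, such as the union of the previous FSL round, at $4$ bits per submodel, provided the prediction has at most $K/\log^3K$ mistakes. These rates are optimal within factors of $2$ and $4$. To our knowledge, the best earlier rate for both tasks was about $\log C$. We prove that schemes based on one masked sum cannot go below $\log C$.

Our construction uses several known ideas. We share a shifted truth table between two random tables, as in [10, 11]. We hide which shares belong together by shuffling [12], and we add dummy items, as in shuffle-model privacy [15]. A secret permutation was used to compute the two-party Hamming distance in [14]. Closest in spirit is the work of Applebaum and Arkis [13], who obtain a constant rate for conditional disclosure of a very long secret. There, the predicate has one input, known to the receiver, whereas we have $K$ separate hidden inputs.

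Our main new step is a *repair* of the shuffle. With small probability, the two shares of a submodel and a packet of dummies are replaced by a different collection of items. This replacement cancels the dependence on the input exactly. It also spoils the computation for that submodel, but so rarely that an expensive protocol can restore it at negligible cost.

## 2 Problem Formulation

### 2.1 One-Round PSU

There are $C\ge2$ clients. Client $i$ holds $\Gamma^{\langle i\rangle}\subseteq[K]=\{1,\dots,K\}$, with incidence vector $Y^{\langle i\rangle}$. The union is $\Gamma$. The *column* of submodel $k$ is
$$Y_k=(Y_k^{\langle1\rangle},\dots,Y_k^{\langle C\rangle})\in V=\{0,1\}^C .$$
The inputs are arbitrary and are fixed independently of all randomness.

The clients share common randomness $\mathcal R$ that is unknown to the database. All parties may also share public randomness $\mathcal R_0$. Client $i$ sends one answer $A^{\langle i\rangle}$ of $B$ bits, computed from $(Y^{\langle i\rangle},\mathcal R,\mathcal R_0)$. The *view* of the database consists of all answers and $\mathcal R_0$. We write $d_{\rm TV}$ for total variation distance.

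### 2.2 Counting and Correcting

In the *counting* task, the constraints are:

- **[reliability]** On every input, the database outputs $|\Gamma|$ with probability at least $1-\epsilon$.
- **[privacy]** Any two inputs with the same $|\Gamma|$ give views at distance $d_{\rm TV}\le\delta$.

In the *correcting* task, the database knows a prediction $\Gamma_0\subseteq[K]$, also fixed independently of the randomness. The clients need not know it. For a parameter $s=s(K)$, the constraints are:

- **[reliability]** Whenever $|\Gamma\triangle\Gamma_0|\le s$, the database outputs $\Gamma$ with probability at least $1-\epsilon$.
- **[privacy]** Any two inputs with the same $\Gamma$ give views at distance $d_{\rm TV}\le\delta$, whether or not the prediction is good.

For fixed $C$, a rate $R$ is achievable if there are schemes with $\limsup B/K\le R$ and $\epsilon,\delta\to0$ as $K\to\infty$. The infima of the achievable rates are $R_{\rm count}$ and $R_{\rm corr}$.

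### 2.3 Aggregation Schemes

A scheme is an *aggregation scheme* if its answers lie in a finite abelian group $\mathbb G$ and have the form
$$A^{\langle i\rangle}=g_i(\Gamma^{\langle i\rangle})+u^{\langle i\rangle}. \tag{1}$$
The $g_i$ are arbitrary, jointly random maps. The masks $u^{\langle i\rangle}$ are uniform subject to having sum zero, and are independent of $\Theta=(g_1,\dots,g_C,\mathcal R_0)$. Each answer is uniform on $\mathbb G$, so $B\ge\log|\mathbb G|$.

The answers in [1] have this form. That paper uses one multiplier for all submodels, which reveals ratios of request counts. Independent multipliers remove this leakage with no additional upload. Over the smallest prime field of size greater than $C$, the resulting scheme solves the correcting task at rate below $\log C+1$. After a secret permutation of the submodels, it solves the counting task at the same rate.

## 3 Main Result

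**Theorem 1.** For every fixed $C\ge2$, and every $s$ with $1\le s\le K/\log^3K$ for large $K$,
$$1\le R_{\rm count}\le2,\qquad 1\le R_{\rm corr}\le4 .$$
The counting scheme has $\epsilon=0$ and $\delta\le(K+4)2^{-\sqrt K}$.

**Theorem 2.** Consider the counting task, or the correcting task with $s\ge1$. Every aggregation scheme with error $\epsilon\le1/2$ satisfies
$$B/K\ \ge\ \log C-(C-1)H_2(\epsilon),$$
where $H_2$ is the binary entropy function. Hence no rate below $\log C$ is achievable by aggregation schemes.

Both upper bounds in Theorem 1 follow from the next result.

**Theorem 3.** For every $C\ge2$ there is a constant $\kappa_C$ with the following property. Let $F:V\to\{0,1\}$ be any function, and let $n\ge4$ and $2\le m\le n$ be integers. There is a one-round scheme for $n$ columns, without public randomness, such that:

1. The database computes $\sigma=\sum_{k=1}^nF(Y_k)$ without error.
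2. Inputs with the same $\sigma$ give views at distance $d_{\rm TV}\le(n+4)2^{-m}$.
3. The answer length satisfies
$$B\le 2n+\kappa_C\left(\frac n{\log n}+\sqrt{nm}\,(\log n)^{2^{C+1}}\right). \tag{2}$$

The achievability proofs are in Section 5 and the converse proofs are in Section 6.

**Remark 1.** The leading constant in (2) depends on neither $F$ nor $C$. In contrast, a single perfectly secure evaluation needs answers of length $\Omega(C)$ for some $F$ [5], and the general construction of [7] uses $C^{O(\log C)}$ bits.

**Remark 2.** Take $\Gamma_0=[K]$ and complement the clients' sets. Theorem 1 then gives $C$-party private set intersection at rate $4$, for intersections of size at most $K/\log^3K$.

**Remark 3.** In the two-database network of [1], all clients can upload to database 1. That database passes its decoded counts to database 2 through one client, under a one-time pad taken from the server-side common randomness. This adds $o(K)$ bits and reveals nothing to the client. With a good prediction, the PSU phase thus costs $(4+o(1))CK$ bits, compared with $(C+6)K\log q$ bits in [1], where $q>C$. Both figures exclude the distribution of common randomness, of which our scheme needs more.

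**Remark 4.** Our results are asymptotic. The lower-order terms in (2) are small only when $n$ is at least doubly exponential in $C$. The correcting scheme uses $n=\mathrm{polylog}\,K$, and so needs a still larger $K$.

## 4 Examples for the Blocks of the Scheme

**Example 1. Two cards for one submodel:** Let $C=2$ and $F=\mathrm{OR}$. We list a table by its entries at $00,01,10,11$. The clients share a uniform mask $r\in V$ and a uniform table $\Phi$ with entries in $\{0,1,2,3\}$. They set
$$\Phi_1(u)=\big(\Phi(u)+F(u\oplus r)\big)\bmod4,\qquad\Phi_2(u)=3-\Phi(u).$$
For $r=10$ and $\Phi=(2,0,1,1)$, this gives $\Phi_1=(3,1,1,2)$ and $\Phi_2=(1,3,2,2)$.

On column $y$, the database receives two *cards*, $(\Phi_1,r\oplus y)$ and $(\Phi_2,r\oplus y)$. Each client supplies one bit of each card. The two indicated entries add up to $3+F(y)$. This identity can fail only if $\Phi$ has an entry equal to $3$, an event that the clients can see in advance.

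Each card alone is uniformly distributed. The two together reveal $r$, since $\Phi_1+\Phi_2=(4,4,3,4)$. We therefore shuffle the cards of all submodels together, which leaves their total unchanged.

**Example 2. Shuffling is not enough:** Suppose that the first card of a pair is $((3,1,1,2),10)$. If $y=00$, its partner has the table $(1,3,2,2)$. If $y=11$, its partner has the table $(1,2,3,2)$. The expected number of cards of each kind does not depend on the inputs, but the correlations between these numbers do. Dummy cards weaken this dependence, and the repair in Lemma 1 removes it.

## 5 General Achievable Scheme

We use one known result: every Boolean function on a finite product domain has a one-round scheme with zero error whose view distribution depends only on the function value [3, 4].

Apply it to $(g,y)\mapsto g(y)$, where the truth table $g:V\to\{0,1\}$ is part of the input of client 1, and repeat it independently for each output bit. We obtain a *private lookup*. If the clients share a secret map $G:V\to\mathbb Z_{n+1}$, they can deliver $G(y)$ with $O_C(\log n)$ bits each, and the distribution of their messages depends only on the value $G(y)$.

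For Theorem 3, set
$$\Lambda=\lceil\log^2n\rceil,\qquad \ell=\Big\lceil\sqrt{2^{C+7}n/m}\,\Big\rceil,\qquad m'=2m+\big\lceil6\cdot2^Cn/\Lambda\big\rceil .$$

### 5.1 Cards and the Repair

A *table* is a map $\Phi:V\to\{0,\dots,\Lambda-1\}$. A *card* is a pair $(\Phi,u)$ with $u\in V$, and its value is $\Phi(u)$. There are $T=2^C\Lambda^{2^C}$ kinds of cards. A *hand* $h$ is a finite multiset of cards, and $\mathrm{val}(h)$ is the sum of their values.

Hands are added as multisets, and $*$ denotes the corresponding convolution of measures. We write $[c]$ for the point mass at the hand consisting of the single card $c$.

For $y\in V$, the hand $h^y$ is obtained by replacing each card $(\Phi,u)$ of $h$ by $(\Phi,u\oplus y)$. The image of a measure $\mu$ under this map is $\mu^y$, so that $(\mu*\mu')^y=\mu^y*\mu'^y$. We call $\mu$ *invariant* if $\mu^y=\mu$ for all $y$.

**Pairs:** Choose a table $\Phi$ and a mask $r\in V$ uniformly and independently, and put
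$$\Phi_1(u)=\big(\Phi(u)+F(u\oplus r)\big)\bmod\Lambda,\qquad\Phi_2(u)=\Lambda-1-\Phi(u).$$
Let $\pi$ be the law of the hand consisting of $c_1=(\Phi_1,r)$ and $c_2=(\Phi_2,r)$. Each of $c_1,c_2$ is a uniform card, because $\Phi\mapsto\Phi_1$ and $\Phi\mapsto\Phi_2$ are bijections for fixed $r$.

The *defect* of a hand $h$ is the function
$$e_h(y)=F(y)+\Lambda-1-\mathrm{val}(h^y). \tag{3}$$
If no entry of $\Phi$ equals $\Lambda-1$, the defect of the pair is identically zero. Thus a hand drawn from $\pi$ has a nonzero defect with probability at most $2^C/\Lambda$.

**Packets:** Let $\omega_0$ be the law of a hand in which the $T$ kinds have independent multiplicities, each uniform on $\{0,\dots,\ell-1\}$. A *packet* is a hand with law $\omega=\omega_0*\omega_0$. This law is invariant.

**Lemma 1 (repair).** There are a probability $\beta\le2^{C+4}/\ell^2$ and a law $\rho$ on hands of at most $2T\ell$ cards such that
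$$\nu=(1-\beta)\,\pi*\omega+\beta\rho \tag{4}$$
is invariant.

**Proof:** Let $\upsilon$ be the law of a hand with one uniform card. Since $c_1$ and $c_2$ are each uniform, expanding the product gives
$$\mathbb E\big[([c_1]-\upsilon)*([c_2]-\upsilon)\big]=\pi-\upsilon*\upsilon. \tag{5}$$
For every card $c$, we have $\|[c]*\omega_0-\omega_0\|_1=2/\ell$. Hence $\|([c]-\upsilon)*\omega_0\|_1\le4/\ell$.

Put $\mu=\pi*\omega$ and $\bar\mu=\upsilon*\upsilon*\omega$. Convolve (5) with $\omega_0*\omega_0$, assigning one copy of $\omega_0$ to each factor. The $\ell_1$ norm is submultiplicative under convolution, so
$$\|\mu-\bar\mu\|_1\le16/\ell^2 .$$
Since $\bar\mu$ is invariant, $\|\mu^v-\mu\|_1\le32/\ell^2$ for every $v\in V$.

Define $M(h)=\max_{v\in V}\mu^v(h)$. This measure is invariant and satisfies $M\ge\mu$. The total mass $b$ of $M-\mu$ satisfies
$$b\le\sum_{v\in V}\big\|(\mu^v-\mu)_+\big\|_1=\frac12\sum_{v\in V}\|\mu^v-\mu\|_1\le\frac{2^{C+4}}{\ell^2}.$$
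Take $\beta=b/(1+b)$ and $\rho=(M-\mu)/b$, with $\rho=\mu$ if $b=0$. Then $\nu=M/(1+b)$ is invariant. Every hand in the support of $M$ has at most $2+2T(\ell-1)\le2T\ell$ cards. ∎

For a fixed set of card kinds, a repair has size of order $\ell$ and probability of order $\ell^{-2}$. This is why its average cost vanishes.

### 5.2 Private Summation: Proof of Theorem 3

**Common randomness:** Independently for each $k\in[n]$, declare column $k$ *repaired* with probability $\beta$, and *ordinary* otherwise. Draw $h_k$ from $\rho$ if the column is repaired, and from $\pi$ if it is ordinary. Let $J$ be the number of repaired columns. Let $h_0$ be the sum of $\max\{m-J,0\}$ independent packets. Each repair therefore takes the place of one packet, as long as packets remain.

Let $\mathcal E$ be the event that $J\le m$ and at most $m'$ of $h_1,\dots,h_n$ have a nonzero defect. The clients use this experiment conditioned on $\mathcal E$. None of it involves their inputs.

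We bound $\Pr(\mathcal E^c)$ as follows. If $Z$ counts the occurrences of at most $n$ independent events, each of probability at most $p$, then for every positive integer $t\ge6np$,
$$\Pr(Z\ge t)\le(enp/t)^t\le2^{-t}. \tag{6}$$
Our choice of $\ell$ gives $6n\beta\le m$. Hence, before conditioning,
$$\Pr(J\ge m)\le2^{-m}. \tag{7}$$
Apply (6) also to the ordinary columns with a nonzero defect, using $p=2^C/\Lambda$ and $t=m'-m\ge m$. Together, the two bounds give
$$\Pr(\mathcal E^c)\le2\cdot2^{-m}. \tag{8}$$

**First part of the answers:** The clients transmit the *deck*
$$X(Y)=h_0+\sum_{k=1}^nh_k^{Y_k}.$$
They sort the cards by table, breaking ties in a shared, uniformly random order. This ordering does not depend on the inputs. Client 1 sends the number of cards that carry each table. Client $i$ then sends one bit per card:

- For a card $(\Phi,r)$ of $h_k$ with $k\ge1$, it sends $r_i\oplus Y_k^{\langle i\rangle}$.
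- For a card $(\Phi,r)$ of $h_0$, it sends $r_i$.

The database thereby obtains the cards of $X(Y)$ in the chosen order.

**Second part of the answers:** The clients run $m'$ private lookups with fresh randomness. They assign one lookup $t$ to each column $k$ with a nonzero defect, and set $k_t=k$ and $G_t=e_{h_k}$. For the remaining lookups, they set $k_t=1$ and $G_t=0$. They draw $z_1,\dots,z_{m'}\in\mathbb Z_{n+1}$ uniformly subject to
$$\sum_tz_t=-\mathrm{val}(h_0)-n(\Lambda-1).$$
Lookup $t$ delivers $o_t=G_t(Y_{k_t})+z_t\in\mathbb Z_{n+1}$. The indices $k_t$ are not sent.

**Reliability:** By (3),
$$\mathrm{val}(X(Y))+\sum_to_t\equiv\sum_{k=1}^n\Big(\mathrm{val}(h_k^{Y_k})+e_{h_k}(Y_k)-(\Lambda-1)\Big)=\sigma\pmod{n+1}. \tag{9}$$
Since $0\le\sigma\le n$, the database recovers $\sigma$ without error.

**Privacy:** We first reduce the view to the deck. Fix the inputs and the hands $h_0,\dots,h_n$. The first part of the view lists $X(Y)$ in a uniformly random order within each table, so its law depends only on $X(Y)$.

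Independently, by (9), the vector $(o_t)$ is uniform subject to having sum $\sigma-\mathrm{val}(X(Y))$. The law of the lookup messages depends only on this vector. Thus the view is the output of a fixed channel with input $(X(Y),\sigma)$. It remains to bound $d_{\rm TV}(X(Y),X(Y'))$.

Consider the experiment before conditioning on $\mathcal E$, and suppose that $Y$ and $Y'$ differ only in column $k$. Fix the status and the hand of every other column, and let $J'$ of those columns be repaired. If $J'\le m-1$, the law of $h_0+h_k^{Y_k}$ is
$$(1-\beta)\,\pi^{Y_k}*\omega^{*(m-J')}+\beta\,\rho^{Y_k}*\omega^{*(m-J'-1)}=\nu^{Y_k}*\omega^{*(m-J'-1)},$$
where we used (4) and the invariance of $\omega$. By Lemma 1, this law does not depend on $Y_k$.

The two decks are therefore at distance at most $\Pr(J'\ge m)$, which is at most $2^{-m}$ by (7). Changing one column at a time gives the bound $n2^{-m}$ for arbitrary $Y$ and $Y'$. Conditioning on $\mathcal E$ moves each of the two laws by at most $\Pr(\mathcal E^c)$. By (8), the final distance is at most $(n+4)2^{-m}$.

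**Communication cost:** Each ordinary column contributes two cards. On $\mathcal E$, the repaired hands and the packets number $m$ in total, and each has at most $2T\ell$ cards. The deck thus has at most $2n+2T\ell m$ cards. Since $T=O_C((\log n)^{2^{C+1}})$ and $m\le n$, the costs beyond $2n$ are as follows.

- The additional cards cost $2T\ell m=O_C(T\sqrt{nm})$ bits.
- The table counts cost $O_C(T\log n)=O_C(T\sqrt n)$ bits.
- The lookups cost $O_C(m'\log n)=O_C(m\log n+n/\log n)$ bits.

Padding the answers with zeros to a common length gives (2). ∎

### 5.3 Counting and Correcting: Achievability in Theorem 1

Take $F=\mathrm{OR}$. For counting, apply Theorem 3 with $n=K$ and $m=\lceil\sqrt K\rceil$. Then $\sigma=|\Gamma|$ and $B=(2+o(1))K$, with the stated error and leakage.

For correcting, take
$$n=\lceil\log^{5/4}K\rceil,\qquad m=\lceil3\log K\rceil,$$
so that $m\le n$ for large $K$. Add fewer than $n$ unused submodels to make their total number $K'$ a multiple of $n$.

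The public randomness selects two independent, uniformly random partitions of $[K']$ into *pools* of size $n$. The clients apply Theorem 3 to each of the $2K'/n$ pools, with independent randomness. The database learns $|\Gamma\cap P|$ for every pool $P$. Among all sets with these counts, it outputs one closest to $\Gamma_0$ in Hamming distance.

**Communication cost:** We have $\sqrt{m/n}=O(\log^{-1/8}K)$ and $\log n=O(\log\log K)$. By (2), each pool costs $(2+o(1))n$ bits. Hence $B=(4+o(1))K$.

**Privacy:** For fixed partitions, inputs with the same union have the same pool counts. Summing the distances over the pools gives
$$\delta\le\frac{2K'}n(n+4)2^{-m}=O(K^{-2}).$$

**Reliability:** We use the usual argument for cycle codes [16]. Form a bipartite multigraph whose vertices are the pools, and in which each submodel is an edge joining its two pools. Let $E=\Gamma\triangle\Gamma_0$, so that $|E|\le s$.

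Suppose that the output is $\Gamma'\ne\Gamma$, and put $Z=\Gamma\triangle\Gamma'$. The two sets have equal pool counts, so $Z$ has even degree at every vertex. It is therefore a nonempty union of edge-disjoint cycles, possibly of length two. The decoding rule gives $|E\triangle Z|\le|E|$, that is, $|Z\cap E|\ge|Z|/2$. Hence some cycle, of length $2j$, has at least $j$ edges in $E$. In particular, $j\le s$.

The number of sequences $(k_1,\dots,k_{2j})$ of distinct submodels with at least $j$ entries in $E$ is at most
$$\binom{2j}js^j(K')^j\le(4sK')^j .$$
Our cycle gives such a sequence in which each of the pairs $(k_1,k_2),(k_3,k_4),\dots$ lies in a pool of the first partition, and each of $(k_2,k_3),\dots,(k_{2j},k_1)$ lies in a pool of the second.

For a fixed sequence and either partition, reveal the positions of the elements one at a time. The second element of the $t$th pair joins the pool of the first with conditional probability at most
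$$\frac{n-1}{K'-2t+1}\le\frac{2n}{K'},$$
since $t\le s\le K'/4$ for large $K$. The partitions are independent, so a union bound gives
$$\epsilon\le\sum_{j\ge1}(4sK')^j\left(\frac{2n}{K'}\right)^{2j}=\sum_{j\ge1}\left(\frac{16sn^2}{K'}\right)^j=O(\log^{-1/2}K).$$
This proves $R_{\rm corr}\le4$. ∎

## 6 Converse

Both proofs are index-type reductions, in the style of [17], and neither uses the privacy constraint. Set $\Gamma_0=[K]$ in the correcting task, and suppose that client $C$ holds $[K]\setminus\{k\}$. The union is then $[K]$ if another client holds $k$, and $[K]\setminus\{k\}$ otherwise. In either task, the database distinguishes these cases with error at most $\epsilon\le1/2$. We call this *probing* submodel $k$.

### 6.1 Arbitrary Schemes: Lower Bounds in Theorem 1

Let $Y^{\langle1\rangle}$ be uniform, and let clients $2,\dots,C-1$ hold empty sets. Given $(A^{\langle1\rangle},\mathcal R,\mathcal R_0)$, one can compute all other answers and probe any $k$. This recovers each $Y_k^{\langle1\rangle}$ with error at most $\epsilon$. By Fano's inequality,
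$$K=H(Y^{\langle1\rangle}\mid\mathcal R,\mathcal R_0)\le B+KH_2(\epsilon).$$
Every achievable rate is therefore at least $1$. ∎

### 6.2 Aggregation Schemes: Proof of Theorem 2

By (1), given $\Theta$, the answers are uniform among all tuples with sum $\sum_ig_i(\Gamma^{\langle i\rangle})$. Anyone who knows $\Theta$ and this sum can thus sample a correctly distributed view and run the decoder.

Let $N_1,\dots,N_K$ be independent and uniform on $\{0,\dots,C-1\}$. For $i<C$, give client $i$ the set $\Gamma^{\langle i\rangle}=\{k:N_k\ge i\}$. These sets are nested, and together they determine all $N_k$. Put
$$W=\sum_{i<C}g_i(\Gamma^{\langle i\rangle}).$$

Fix $i<C$ and $k\in[K]$. From $W$, $\Theta$ and the first $i-1$ sets, one can compute
$$W+\sum_{j<i}\big(g_j(\emptyset)-g_j(\Gamma^{\langle j\rangle})\big)+g_C([K]\setminus\{k\}).$$
This is the sum for the input in which the first $i-1$ clients hold empty sets and client $C$ probes $k$. The union of the sets of clients $i,\dots,C-1$ is $\Gamma^{\langle i\rangle}$. The decoder therefore gives $Y_k^{\langle i\rangle}$ with error at most $\epsilon$.

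By the chain rule and Fano's inequality,
$$
\begin{aligned}
K\log C&=H(Y^{\langle1\rangle},\dots,Y^{\langle C-1\rangle}\mid\Theta)\\
&\le H(W)+\sum_{i=1}^{C-1}\sum_{k=1}^KH\big(Y_k^{\langle i\rangle}\mid W,\Theta,Y^{\langle1\rangle},\dots,Y^{\langle i-1\rangle}\big)\\
&\le\log|\mathbb G|+(C-1)KH_2(\epsilon).
\end{aligned}
$$
Since $B\ge\log|\mathbb G|$, the theorem follows. ∎

## 7 Conclusion and Discussion

We determined, up to absolute constants, the one-round upload rate for counting a private set union and for correcting a prediction with at most $K/\log^3K$ mistakes. For fixed $C$, large $K$, and vanishing error and leakage, the rates are at most $2$ and $4$. The scheme of Wang and Ulukus, with the adjustments in Section 2.3, is within one bit of optimal among aggregation schemes for these tasks. It is a factor $\Theta(\log C)$ from optimal among all schemes.

We did not settle the rate for an unrestricted union. Our scheme delivers only $o(K)$ bits of information about the union, because the cards of a submodel must stay hidden within a large pool. The following questions remain open:

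1. Does recovering an arbitrary union in one round require $\Omega(\log C)$ bits per submodel?
2. What are the exact values of $R_{\rm count}$ and $R_{\rm corr}$?
3. Is a constant rate possible with perfect privacy, or with $K$ polynomial in $C$?
4. How much common randomness does a constant rate require?
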